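# A Short Convergence Proof for Distributed Nash Equilibrium Seeking in Strongly Monotone Games with Unknown Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Ye, Xu and Yin for first-order players with unknown control directions and uncertain parameters. The setting is theirs: a strongly monotone game with globally Lipschitz partial gradients, a connected undirected graph, constant nonzero control coefficients and a sufficiently large consensus gain. The key is an identity satisfied by the controller alone. Up to a constant, the argument of the Nussbaum function equals half the squared parameter estimate plus the integral of the squared tracking error. One upper bound on this argument therefore controls the whole regulator, and neither a Lyapunov function for the regulator nor the Nussbaum boundedness lemma is needed. Short additional arguments recover their results on second-order players, on strongly connected digraphs with fixed gains, and on undirected graphs with adaptive gains.

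## 1 Introduction

In games played over networks, such as those arising in sensor coordination and energy management, each player has to reach an equilibrium using information from its neighbors only. Ye and Hu [2] achieved this by combining gradient play with leader-following consensus, and later made the consensus gains adaptive [3]. Ye, Xu and Yin [1] extended the approach to players that know neither the signs of their control coefficients nor the parameters of their dynamics. In their design, the algorithm of [2] produces a reference, which each player tracks with an adaptive regulator.

Unknown signs are classically handled by an oscillating gain $N_0(k)$, following Nussbaum [4] and Willems and Byrnes [5]. One integrates the error equation and finds values that $k$ cannot pass. This is especially simple when $\dot k$ is a square, as in Tang's work on optimal consensus [6], because a bound on $k$ is then a bound on the integrated squared error. Once a parameter estimate enters the control, $k$ need not be monotone, and the usual tool is the boundedness lemma of Ye and Jiang [7].

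The first-order proof in [1] takes this route. It imports exponential stability from [2], derives a Lyapunov inequality for each regulator, and invokes the lemma of [7]. It then bounds the second derivatives of $k$ and of the estimate $\hat\theta$, applies Barbalat's lemma twice, and compares the resulting limits case by case.

We observe that the regulator of [1], with tracking error $e$, satisfies
$$k(t)=\tfrac12\hat\theta(t)^2+\int_0^t e^2\,d\tau+\text{constant}.$$
Although $k$ need not be monotone, an upper bound on $k$ thus bounds $k$ from below, bounds $\hat\theta$, and makes $e$ square integrable. The closest idea known to us is the nonlinear PI control of Ortega, Astolfi and Barabanov [8] (see also [9]). There the gain argument is *designed* as $\frac12e^2+\lambda\int e^2$, and no parameter is estimated. We have not seen the identity above used to analyze the adaptive regulator.

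Relative to these works, the paper contributes the following.

1. Theorem 1 of [1] is proved for the same algorithm, for all initial conditions, and with no added assumption. The regulator is analyzed by two integrations and the Cauchy–Schwarz inequality. The reference generator is treated by the quadratic estimate of [3], which is proved here in full.
2. For first-order players, the proof needs only a continuous regressor and a one-sided condition on the gain function that is weaker than the Nussbaum property.
3. The remaining theorems and corollaries of [1] are recovered by short additional arguments.

Sections 2 and 3 fix the notation and the problem. Section 4 contains the proofs for fixed consensus gains, and Section 5 treats adaptive gains. Section 6 evaluates the bounds in an example, and Section 7 concludes.

## 2 Preliminaries

As in [1], let $N_0(k)=k^2\sin k$. Its primitive $G(k)=\int_0^kN_0(s)\,ds=(2-k^2)\cos k+2k\sin k-2$ satisfies
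$$G(\pm n\pi)=(-1)^n(2-n^2\pi^2)-2,\qquad n=1,2,\dots \tag{1}$$

Every closed loop below has the form $\dot X=F(X)$, with $F$ continuous on a Euclidean space. A *solution* is a maximal solution, defined on $[0,T)$ with $T\le\infty$. The terms "bounded" and $L^2$ (square integrable) refer to this interval. The following elementary fact is essentially Tao's alternative to Barbalat's lemma [10]; see also [11].

**Lemma 1.** *If a solution $X$ is bounded, then $T=\infty$, and every real affine function $g$ of $X(t)$ that belongs to $L^2$ tends to zero.*

*Proof:* A bounded maximal solution is global. Since $\dot X=F(X)$ is bounded, $(g^3)'=3g^2\dot g$ is integrable. Hence $g$ has a limit, which is zero because $g\in L^2$. $\square$

The communication graph has node set $\mathcal N=\{1,\dots,N\}$, where $N\ge2$. Its weights satisfy $a_{ij}>0$ if node $i$ receives information from node $j\ne i$, and $a_{ij}=0$ otherwise. The graph is undirected if $a_{ij}=a_{ji}$ for all $i,j$.

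## 3 Problem Formulation

Player $i\in\mathcal N$ has an action $x_i\in\mathbb R$ and a cost $f_i(\mathbf x)$, where $\mathbf x=[x_1,\dots,x_N]^T$. The main case is the first-order system
$$\dot x_i=b_iu_i+\phi_i(x_i)\theta_i. \tag{2}$$
We also treat the two second-order systems of [1],
$$\dot x_i=v_i,\qquad \dot v_i=b_iu_i+\phi_i(x_i)\theta_i, \tag{3}$$
$$\dot x_i=b_{i1}v_i+\phi_{i1}(x_i)\theta_{i1},\qquad \dot v_i=b_{i2}u_i+\phi_{i2}(x_i,v_i)\theta_{i2}. \tag{4}$$
Here $u_i$ is the input and the functions $\phi$ are known. The coefficients $b$ and $\theta$ are unknown constants. Each $b$ is nonzero, and their signs are unrelated.

**Definition 1.** A profile $\mathbf x^*$ is a *Nash equilibrium* if, for every $i$, the action $x_i^*$ minimizes $f_i$ when the other actions are held at their values in $\mathbf x^*$.

Write $\nabla_if_i=\partial f_i/\partial x_i$ and $\mathcal P=[\nabla_1f_1,\dots,\nabla_Nf_N]^T$.

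**Assumption 1.** Each $\nabla_if_i$ exists and is globally Lipschitz with constant $l_i$. We put $l=(\sum_il_i^2)^{1/2}$.

**Assumption 2.** For some $m>0$ and all $\mathbf x,\mathbf x'\in\mathbb R^N$, $(\mathbf x-\mathbf x')^T(\mathcal P(\mathbf x)-\mathcal P(\mathbf x'))\ge m\|\mathbf x-\mathbf x'\|^2$.

**Assumption 3.** The graph is undirected and connected.

**Assumption 4.** The functions $\phi_i$ and $\phi_{i2}$ are continuous, and $\phi_{i1}$ is continuously differentiable.

**Remark 1.** These assumptions are implied by those of [1]. By Assumptions 1 and 2, the map $\mathbf x\mapsto\mathbf x-(m/l^2)\mathcal P(\mathbf x)$ is a contraction with factor $(1-m^2/l^2)^{1/2}$, so $\mathcal P$ has exactly one zero $\mathbf x^*$. Assumption 2 also makes $f_i$ convex in $x_i$. Hence $\mathbf x^*$ is the unique Nash equilibrium.

## 4 Main Results

By Lemma 1, it suffices in each case to show that the state is bounded and that $\mathbf x-\mathbf x^*\in L^2$.

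### 4.1 Nash equilibrium seeking for first-order systems

#### 4.1.1 The Method

The strategy of [1] has two modules. In the optimization module, player $i$ keeps a reference $y_i$ and an estimate $\mathbf z_i=[z_{i1},\dots,z_{iN}]^T$ of $\mathbf y=[y_1,\dots,y_N]^T$:
$$\dot y_i=-\nabla_if_i(\mathbf z_i),\qquad \dot z_{ij}=-\delta_{ij}r_{ij},\qquad r_{ij}=\sum_{p=1}^Na_{ip}(z_{ij}-z_{pj})+a_{ij}(z_{ij}-y_j). \tag{5}$$
Throughout Section 4, $\delta_{ij}=\delta\bar\delta_{ij}$ with fixed constants $\bar\delta_{ij}>0$. With $e_i=x_i-y_i$, the regulation module is
$$w_i=e_i+\phi_i(x_i)\hat\theta_i,\qquad u_i=N_0(k_i)w_i,\qquad \dot k_i=e_iw_i,\qquad \dot{\hat\theta}_i=\phi_i(x_i)e_i. \tag{6}$$

#### 4.1.2 Convergence Analysis

We prove one lemma for each module. The first uses the quadratic function of [3].

**Lemma 2.** *Under Assumptions 1–3, there is $\delta^*>0$ such that, for every $\delta>\delta^*$ and every solution of (5), the signals $\mathbf y$ and $z_{ij}$ are bounded and $\mathbf y-\mathbf x^*,\ \dot{\mathbf y}\in L^2$.*

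*Proof:* Let $\tilde{\mathbf y}=\mathbf y-\mathbf x^*$, let $\epsilon$ be the vector with entries $\epsilon_{ij}=z_{ij}-y_j$, and let $\Delta=\operatorname{diag}\{\delta_{ij}\}$. Then $\dot\epsilon=-\Delta M\epsilon-\mathbf 1_N\otimes\dot{\mathbf y}$, where
$$(M\epsilon)_{ij}=r_{ij}=\sum_pa_{ip}(\epsilon_{ij}-\epsilon_{pj})+a_{ij}\epsilon_{ij}. \tag{7}$$
The matrix $M$ is symmetric, with quadratic form $\frac12\sum_{i,j,p}a_{ip}(\epsilon_{ij}-\epsilon_{pj})^2+\sum_{i,j}a_{ij}\epsilon_{ij}^2$. If this form vanishes, then $\epsilon_{ij}$ is independent of $i$ and is zero at a neighbor $i$ of $j$, so $\epsilon=0$. Thus the least eigenvalue $\lambda$ of $M$ is positive.

Assumption 1 gives $\|\dot{\mathbf y}+\mathcal P(\mathbf y)\|\le l\|\epsilon\|$. Since $\mathcal P(\mathbf x^*)=0$, it follows that
$$\tilde{\mathbf y}^T\dot{\mathbf y}\le-m\|\tilde{\mathbf y}\|^2+l\|\tilde{\mathbf y}\|\|\epsilon\|,\qquad \|\dot{\mathbf y}\|\le l(\|\tilde{\mathbf y}\|+\|\epsilon\|).$$
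For a symmetric positive definite $Q$, put $W=\frac12\|\tilde{\mathbf y}\|^2+\frac12\epsilon^TQ\epsilon$, $c=l(1+\sqrt N\|Q\|)$ and $K=c+c^2/(2m)$. Then
$$\begin{aligned}\dot W&\le-m\|\tilde{\mathbf y}\|^2+c\|\epsilon\|(\|\tilde{\mathbf y}\|+\|\epsilon\|)-\epsilon^TQ\Delta M\epsilon\\&\le-\tfrac m2\|\tilde{\mathbf y}\|^2+K\|\epsilon\|^2-\epsilon^TQ\Delta M\epsilon.\end{aligned} \tag{8}$$
Take $Q=M$ and $\delta^*=K/(\lambda^2\min_{i,j}\bar\delta_{ij})$. For $\delta>\delta^*$, the right side is negative definite in $(\tilde{\mathbf y},\epsilon)$. Integration shows that $\tilde{\mathbf y}$ and $\epsilon$ are bounded and in $L^2$, and hence $\dot{\mathbf y}\in L^2$. $\square$

The second lemma is the heart of the proof. It assumes no bound on the regressor $\psi$.

**Lemma 3.** *Let $b\ne0$ and $\theta$ be constants, and let $\psi,d$ be continuous on $[0,T)$ with $d\in L^2$. Suppose that*
$$w=e+\psi\hat\theta,\qquad \dot e=bN_0(k)w+\psi\theta+d,\qquad \dot k=ew,\qquad \dot{\hat\theta}=\psi e. \tag{9}$$
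*Then $e$, $k$ and $\hat\theta$ are bounded, and $e\in L^2$.*

*Proof:* By (9), $\dot k=\hat\theta\dot{\hat\theta}+e^2$ and $e\dot e=bN_0(k)\dot k+\theta\dot{\hat\theta}+ed$. Integrating gives constants $c_0,c_1$ such that
$$k+c_0=\tfrac12\hat\theta^2+\int_0^te^2\,d\tau, \tag{10}$$
$$\tfrac12e^2=bG(k)+\theta\hat\theta+\int_0^ted\,d\tau+c_1. \tag{11}$$
Put $\gamma=(2\theta^2+\int_0^Td^2\,d\tau)^{1/2}$. By Cauchy–Schwarz and (10), we have $\theta\hat\theta+\int_0^ted\,d\tau\le\gamma\sqrt{k+c_0}$. Therefore
$$0\le\tfrac12e^2\le bG(k)+\gamma\sqrt{k+c_0}+c_1. \tag{12}$$
By (1), the right side is negative at some point $n\pi>k(0)$: take $n$ large with $(-1)^nb>0$. The continuous function $k$ cannot take this value, so $k<n\pi$ on $[0,T)$. Now (10) bounds $k$ from below and bounds $\hat\theta$ and $\int_0^te^2\,d\tau$. Finally, (12) bounds $e$. $\square$

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1–4 hold. There is $\delta^*>0$, depending only on the game, the graph and the $\bar\delta_{ij}$, with the following property. For every $\delta>\delta^*$, every solution of (2), (5), (6) exists on $[0,\infty)$ and satisfies*
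$$\lim_{t\to\infty}\|\mathbf x(t)-\mathbf x^*\|=0.$$
*All closed-loop variables, including $k_i$ and $\hat\theta_i$, are bounded.*

*Proof:* Take $\delta^*$ from Lemma 2. The variables of player $i$ satisfy (9) with $\psi(t)=\phi_i(x_i(t))$ and $d=-\dot y_i\in L^2$. By Lemmas 2 and 3, the whole state is bounded and $x_i-x_i^*=e_i+(y_i-x_i^*)\in L^2$. Lemma 1 finishes the proof. $\square$

The main theorem is now proved. Taking $\phi_i=0$ gives [1, Corollary 2]. The rest of the paper concerns refinements and extensions.

**Remark 2.** Lemma 3 uses only the continuity of $N_0$ and the condition $\liminf_{k\to+\infty}bG(k)/\sqrt k=-\infty$. Theorem 1 therefore holds for any continuous $N_0$ for which $G(k)/\sqrt k$ is unbounded above and below as $k\to+\infty$. The Nussbaum property requires this of $G(k)/k$. For example, $N_0(k)=k\sin k$ is admissible although it is not a Nussbaum function. A gain of this kind is also used in [8].

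**Remark 3.** The proof avoids two delicate steps of [1]. The boundedness lemma is stated there for even gain functions, whereas $k^2\sin k$ is odd. Also, applying Barbalat's lemma to $\dot k_i$ and $\dot{\hat\theta}_i$ requires $k_i$ and $\hat\theta_i$ to converge, which does not follow from boundedness alone.

For $N_0(k)=k^2\sin k$ these limits do exist in Theorem 1. Lemma 1 gives $e\to0$, so (10) and (11) show that $k-\frac12\hat\theta^2$ and $bG(k)+\theta\hat\theta$ have finite limits $\kappa$ and $\mu$. The limit points of $\hat\theta$ form an interval on which the nonconstant analytic function $a\mapsto bG(\kappa+a^2/2)+\theta a$ equals $\mu$. This interval must be a single point, so $\hat\theta$ and $k$ converge.

**Corollary 1** ([1, Corollary 1]). *Lemma 2 and Theorem 1 remain true if Assumption 3 is replaced by strong connectivity of a directed graph.*

*Proof:* We first show that $M$ is nonsingular. Otherwise, some $\epsilon$ with $M\epsilon=0$ has a positive largest entry $\epsilon_{ij}$. All terms in (7) are then nonnegative, so all vanish. Thus $a_{ij}=0$, and $\epsilon_{pj}=\epsilon_{ij}$ whenever $a_{ip}>0$. Repeating this argument along paths gives $a_{pj}=0$ for every $p$, which contradicts strong connectivity.

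By Gershgorin's theorem, every nonzero eigenvalue of $B=\operatorname{diag}\{\bar\delta_{ij}\}M$ has positive real part. Hence $-B$ is Hurwitz, and the Lyapunov equation $QB+B^TQ=2I$ has a symmetric positive definite solution. The derivation of (8) did not use the symmetry of $M$, and now $\epsilon^TQ\Delta M\epsilon=\delta\|\epsilon\|^2$. So Lemma 2 holds with $\delta^*=K$. The graph is used nowhere else. $\square$

### 4.2 Nash equilibrium seeking for second-order systems

#### 4.2.1 The Method

For (3), the strategy of [1] keeps (5), sets $\xi_i=e_i+v_i$, and uses
$$w_i=\xi_i+\phi_i(x_i)\hat\theta_i+(v_i-\dot y_i),\qquad u_i=N_0(k_i)w_i,\qquad \dot k_i=\xi_iw_i,\qquad \dot{\hat\theta}_i=\phi_i(x_i)\xi_i. \tag{13}$$

#### 4.2.2 Convergence Analysis

The control now contains a feedforward term. This term enters both identities behind Lemma 3 and cancels in their difference. The resulting formula is the integrated form of the usual Lyapunov computation [1], [7].

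**Lemma 4.** *Let $b\ne0$ and $\theta\in\mathbb R^q$ be constant, and let $\psi:[0,T)\to\mathbb R^q$ and $h:[0,T)\to\mathbb R$ be continuous. Suppose that*
$$w=s+\psi^T\hat\theta+h,\qquad \dot s=bN_0(k)w+\psi^T\theta+h,\qquad \dot k=sw,\qquad \dot{\hat\theta}=\psi s.$$
*Then $s$, $k$ and $\hat\theta$ are bounded, and $s\in L^2$.*

*Proof:* We have $\dot k=\hat\theta^T\dot{\hat\theta}+s^2+sh$ and $s\dot s=bN_0(k)\dot k+\theta^T\dot{\hat\theta}+sh$. Subtracting and integrating gives, for a constant $c_2$,
$$\tfrac12s^2+\tfrac12\|\hat\theta-\theta\|^2+\int_0^ts^2\,d\tau=bG(k)+k+c_2. \tag{14}$$
By (1), the right side is negative at both points $\pm n\pi$ for some $n\pi>|k(0)|$. Hence $|k|<n\pi$ on $[0,T)$, and (14) bounds each term on the left. $\square$

**Theorem 2** ([1, Theorem 2 and Corollary 3]). *Let Assumptions 1–4 hold and let $\delta>\delta^*$, with $\delta^*$ from Lemma 2. Every solution of (3), (5), (13) is global and bounded, and $\mathbf x(t)\to\mathbf x^*$. The same holds on a strongly connected digraph, with $\delta^*$ from Corollary 1.*

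*Proof:* Lemma 4 applies with $s=\xi_i$, $\psi=\phi_i(x_i)$ and $h=v_i-\dot y_i$. Thus $\xi_i,k_i,\hat\theta_i$ are bounded and $\xi_i\in L^2$. From $\dot e_i=-e_i+\xi_i-\dot y_i$ we obtain
$$(e_i^2)'\le-e_i^2+(\xi_i-\dot y_i)^2.$$
The last term is integrable by Lemma 2, so $e_i$ is bounded and in $L^2$. Hence $x_i$ and $v_i=\xi_i-e_i$ are bounded, and $x_i-x_i^*\in L^2$. Apply Lemma 1. $\square$

### 4.3 Nash equilibrium seeking for more general second-order systems

For (4), the strategy of [1] keeps (5) and uses backstepping as in [7]. We omit the player index. The virtual control $\alpha$ is given by
$$w_1=e+\phi_1\hat\theta_1,\qquad \alpha=N_0(k_1)w_1,\qquad \dot k_1=ew_1,\qquad \dot{\hat\theta}_1=\phi_1e. \tag{15}$$
Put $\beta=v-\alpha$ and $\sigma=N_0(k_1)(1+\phi_1'\hat\theta_1)$, and define
$$\psi=[\phi_2,\ -\sigma\phi_1,\ -\sigma v]^T,\qquad h=-N_0'(k_1)ew_1^2-N_0(k_1)(\phi_1^2e-\dot y).$$
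In the notation of [1], $\psi=[\phi_{i2},\Psi_{i1},\Psi_{i3}]^T$ and $h=\Psi_{i2}$. With an estimate $\bar\vartheta$ of $\vartheta=[\theta_2,\theta_1,b_1]^T$, the input is given by
$$w_2=\beta+\psi^T\bar\vartheta+h,\qquad u=N_0(k_2)w_2,\qquad \dot k_2=\beta w_2,\qquad \dot{\bar\vartheta}=\psi\beta. \tag{16}$$

**Theorem 3** ([1, Theorem 3]). *Let Assumptions 1–4 hold and let $\delta>\delta^*$, with $\delta^*$ from Lemma 2. Every solution of (4), (5), (15), (16) is global and bounded, and $\mathbf x(t)\to\mathbf x^*$.*

*Proof:* The chain rule gives $\dot\alpha=\sigma\dot x-h$. Therefore
$$\dot\beta=b_2N_0(k_2)w_2+\psi^T\vartheta+h,\qquad \dot e=b_1N_0(k_1)w_1+\phi_1\theta_1+(b_1\beta-\dot y).$$
By Lemma 4, $\beta,k_2,\bar\vartheta$ are bounded and $\beta\in L^2$. By Lemma 2, $d=b_1\beta-\dot y$ then belongs to $L^2$. Lemma 3 shows that $e,k_1,\hat\theta_1$ are bounded and $e\in L^2$. Hence each player's $x$ and $v=\alpha+\beta$ are bounded, and $\mathbf x-\mathbf x^*\in L^2$. Apply Lemma 1. $\square$

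## 5 Discussion of the Fully Distributed Implementation

The threshold $\delta^*$ depends on global information. To remove it, [1] adopts the adaptive law of [3], in which the gains in (5) obey
$$\dot\delta_{ij}=r_{ij}^2. \tag{17}$$

**Theorem 4** ([1, Theorem 4] and the second-order versions mentioned there). *Let Assumptions 1–4 hold. In any of the closed loops of Theorems 1–3, replace the fixed gains by (17), with arbitrary initial values. Then every solution is global and bounded, and $\mathbf x(t)\to\mathbf x^*$.*

*Proof:* Inequality (8) is valid for any time-varying diagonal $\Delta$. For $Q=M$, we have $\epsilon^TQ\Delta M\epsilon=\sum_{i,j}\delta_{ij}r_{ij}^2$. As in [3], add a quadratic term in the gains. With $\rho=(K+1)/\lambda^2$,
$$\frac{d}{dt}\Big(W+\tfrac12\sum_{i,j}(\delta_{ij}-\rho)^2\Big)\le-\tfrac m2\|\tilde{\mathbf y}\|^2+K\|\epsilon\|^2-\rho\|M\epsilon\|^2\le-\tfrac m2\|\tilde{\mathbf y}\|^2-\|\epsilon\|^2.$$
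Thus the gains are bounded and the conclusions of Lemma 2 hold. The proofs of Theorems 1–3 use nothing else about the optimization module. $\square$

## 6 A Numerical Example

Simulations of the algorithms can be found in [1]. Here we evaluate the explicit bounds supplied by Lemma 3. Consider a first-order player with $\theta=1$, $e(0)=5$ and $k(0)=\hat\theta(0)=0$, whose reference satisfies $\int_0^\infty\dot y^2\,d\tau\le2$. Then $c_0=0$, $c_1=12.5$ and $\gamma\le2$, so (12) gives
$$0\le bG(k)+2\sqrt k+12.5.$$
For $b=2$, the right side is about $-61$ at $k=2\pi$. For $b=-2$, it is about $-151$ at $k=3\pi$. In both cases, (10) yields
$$0\le k<3\pi,\qquad |\hat\theta|<\sqrt{6\pi},\qquad \int_0^\infty e^2\,d\tau\le3\pi.$$
These bounds hold for every continuous regressor $\phi$.

## 7 Conclusion

In the first-order regulator of [1], the argument of the Nussbaum function already records the size of the parameter estimate and the accumulated squared error. Showing that it cannot pass one value gives boundedness and square integrability together. Under Assumptions 1–4 and a sufficiently large consensus gain, convergence to the Nash equilibrium then follows directly. The second-order results use the difference of the same two identities, while directed graphs and adaptive gains change only the quadratic function for the optimization module.
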